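# Sharp Thresholds of Sublinear-query Estimation for Submodular Maximization with Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic greedy algorithm maximizes a submodular function over sets of at most $k$ out of $n$ elements, up to a constant factor, with about $n$ oracle queries. We ask how many queries are needed if we only want to estimate the optimal value within a ratio $\gamma$. We answer this up to polylogarithmic factors for all $n$ and $k$, for both monotone and non-monotone objectives. The answer is $\tilde\Theta(1+\gamma n/k)$ below a threshold $\gamma^*$. Above the threshold it is $\tilde\Theta(\gamma n/k+\gamma^3n)$, up to the ratios of standard linear-query algorithms. We also locate the threshold exactly. With $\rho=k/n$ and $\kappa=\sqrt{2\rho(1-\rho)}$, it is $(\rho+\kappa)/(1+\kappa)$ for monotone objectives. For non-monotone objectives it is $\kappa/(1+\kappa)$, with $\rho$ capped at $1/2$. When $k=\Theta(n)$, the oracle complexity jumps at $\gamma^*$ from polylogarithmic (constant in the monotone case) to $\Omega(n)$.

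## 1 INTRODUCTION

We study the quantity
$$\mathrm{OPT}=\max\{f(S): S\subseteq V,\ |S|\le k\},$$
where $|V|=n$, $1\le k\le n$, and $f$ is a non-negative submodular function given by a value oracle. A *$\gamma$-estimator* is a randomized algorithm whose output lies in $[\gamma\,\mathrm{OPT},\mathrm{OPT}]$ with probability at least $2/3$. It may query any subset of $V$, and its oracle complexity is its worst-case number of queries.

Approximation algorithms yield estimators. The stochastic greedy algorithm (SG) of Mirzasoleiman et al. (2015) runs $k$ iterations of $O(n/k)$ queries each and achieves the ratio $1-1/\mathrm e-\epsilon$ for monotone $f$. Sakaue (2020) showed that a slight modification of SG achieves almost $1/4$ for non-monotone $f$ with about $n\ln2$ queries. A constant ratio is thus possible with fewer queries than elements.

How much further can we go? If a set must be returned, the answer is mostly negative. For example, when $k=\rho n$ with constant $\rho$ and $f$ is monotone, $\Omega(n/\log n)$ queries are needed to beat the ratio of a random feasible set (Li et al., 2022). This does not settle what can be learned about OPT itself, which is what matters when deciding whether an instance is worth solving.

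**Table 1: Oracle Complexity of Estimating OPT.**

| | Ratio | Oracle complexity | Remark |
|---|---|---|---|
| Our result | $\gamma\le(1-\epsilon)\gamma^*$ | $\tilde\Theta(1+\gamma n/k)$ | All $k$ |
| Our result | $\gamma\ge(1+\epsilon)\gamma^*$ | $\tilde\Theta(\gamma n/k+\gamma^3n)$ | All $k$; see Theorem 1 |
| Mirzasoleiman et al. (2015) | $1-1/\mathrm e-\epsilon$ | $O(n)$ | Monotone |
| Buchbinder et al. (2017) | $1/\mathrm e-\epsilon$ | $O(n)$ | |
| Sakaue (2020) | $\approx1/4$ | $\approx n\ln2$ | Expected queries |
| Kuhnle (2021) | $\approx1/(4c)$ | $n/c+O(c)$ | Monotone |
| Peng and Rubinstein (2025) | Constant | $\Omega(n/\log^2n)$ | $k=o(n)$ |

### 1.1 Our Contribution

In the *monotone case*, $f$ is promised to be monotone and we set $\rho=k/n$. In the *non-monotone case*, there is no such promise and we set $\rho=\min\{k/n,1/2\}$. Define
$$\kappa=\sqrt{2\rho(1-\rho)},\qquad 
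\gamma^*=\begin{cases}\dfrac{\rho+\kappa}{1+\kappa}&\text{(monotone case)},\\[2mm] \dfrac{\kappa}{1+\kappa}&\text{(non-monotone case)}.\end{cases}$$
For $k=n/3$, the two thresholds are $3/5$ and $2/5$. Both are always $\Theta(\sqrt{k/n})$, and both are $(1+o(1))\sqrt{2k/n}$ if $k=o(n)$.

**Theorem 1.** *Fix $\epsilon\in(0,1)$. In either case, let $Q$ be the least oracle complexity of a $\gamma$-estimator.*

1. *If $\gamma\le(1-\epsilon)\gamma^*$, then $Q=\tilde\Theta(1+\gamma n/k)$.*
2. *If $\gamma\ge(1+\epsilon)\gamma^*$, then $Q=\tilde\Omega(\gamma n/k+\gamma^3n)$. This is tight up to polylogarithmic factors for $\gamma\le1-1/\mathrm e-\epsilon$ in the monotone case, and for $\gamma\le1/\mathrm e-\epsilon$ in the non-monotone case.*
3. *Suppose that $k/n$ is at least a positive constant. In item 1, $Q=O(1)$ in the monotone case and $Q=O(\log^4n)$ in the non-monotone case. In item 2, $Q=\Omega(n)$.*

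We highlight three consequences.

- Up to logarithmic factors, every ratio below the threshold costs no more than a single iteration of SG. For $k\ge0.06n$, polylogarithmically many queries estimate the non-monotone optimum with a ratio above $1/4$.
- If $k\gg\sqrt n$, the complexity jumps at $\gamma^*$ from about $\sqrt{n/k}$ to about $k^{3/2}/\sqrt n$. All query budgets well between these two values give the same optimal ratio, including its leading constant.
- Estimation can be far easier than search. For monotone $f$ and $k=n/2$, a constant number of queries gives the ratio $1/\sqrt2-\epsilon$. Finding a $(1/2+\epsilon)$-approximate set takes $\Omega(n/\log n)$ queries.

These bounds concern oracle queries. We do not claim sublinear running time.

### 1.2 Related Work

Kuhnle (2021) and Li et al. (2022) proved lower bounds of order $\gamma n/k$. The closest work on estimation is that of Peng and Rubinstein (2025). For $k=o(n)$, they proved a near-linear lower bound for constant ratios. They also showed that $\tilde O(n/k)$ queries suffice for *additive* objectives. Jiang et al. (2026) obtained sublinear algorithms for submodular objectives, but with quantum queries.

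Graur et al. (2026) proved that the elements with positive marginal gains along a random permutation form a $(\sqrt2-1)$-approximation for the unconstrained problem. Their algorithm uses $n+1$ queries. Our Lemma 2 extends their integration argument to a curve of parameters. What we add is that the resulting quantity can be estimated with an almost optimal number of queries, and that its ratio cannot be beaten without many more. A threshold of a similar flavor, $4/9$, is known for streaming algorithms for the maximum directed cut value (Chou et al., 2020).

We use several known ideas. Algorithm 1 uses threshold and precision sampling (Duffield et al., 2007; Andoni et al., 2011). Algorithm 2 keeps two disjoint solutions (Kuhnle, 2019; Han et al., 2020), and its analysis uses forward and backward martingales (Naor et al., 2006). Pairs of functions that agree on balanced sets go back to Feige et al. (2011) and Vondrák (2013). Lemma 6 uses a crude bound on the density of a projection; see Rudelson and Vershynin (2015) for sharp ones. Section 4.2 combines truncated instances in the spirit of Peng and Rubinstein (2025) with arguments from adaptive sensing (Arias-Castro et al., 2013) and adaptive data analysis (Bassily et al., 2016).

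### 1.3 Notation and Definitions

We write $f_X(Y)=f(X\cup Y)-f(X)$ and $[x]_+=\max\{x,0\}$, and we identify $v$ with $\{v\}$. Submodularity means that $f_X(v)\ge f_Y(v)$ for $X\subseteq Y$ and $v\notin Y$. Hence $[f_X(v)]_+$ is non-increasing in $X$. We denote an optimal solution by $A^*$. The random set $V(t)$ contains each element independently with probability $t$.

Hidden constants may depend on the accuracy parameters, and a tilde hides powers of $\log n$. We assume that $\mathrm{OPT}>0$, that $n$ is large, and that $k<n$ in the monotone case; the excluded cases are trivial. We use three standard facts.

- **(P1)** Order $V$, and let $y_v$ be the marginal gain of $v$ over all its predecessors. Then $f(S)\ge f(\emptyset)+\sum_{v\in S}y_v$ for all $S$. Ordering only $S$ and keeping its $k$ largest gains gives $f(S)\le\max\{1,|S|/k\}\,\mathrm{OPT}$.
- **(P2)** (Feige et al., 2011) For $X\subseteq Y$, we have $\mathbb E f(X\cup(V(t)\cap Y))\ge(1-t)f(X)+tf(Y)$.
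- **(P3)** By submodularity and non-negativity, $f(X\cup Y)\le f(X)+f(Y)$ and $\sum_v[-f_X(v)]_+\le f(X)$.

Finally, let $a=(\rho+\kappa)/(1+\kappa)$ and $b=\rho/(1+\kappa)$. Then $\gamma^*=a$ in the monotone case and $\gamma^*=a-b$ in the non-monotone case. Direct calculation gives
$$a^2+(1-b)^2=1,\qquad \rho a+(1-\rho)b=\rho,\qquad (1-\rho)a+\rho(1-b)=\kappa. \tag{1}$$

### 1.4 Organization

Section 2 introduces a surrogate for OPT and treats monotone objectives with $k=\Theta(n)$. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes. Three technical lemmas are proved in the appendix.

## 2 A SURROGATE VALUE AND PROOF FOR DENSE MONOTONE CASE

Give each element an independent exponential arrival time of mean 1, and let $R_s$ be the set of elements that have arrived by time $s$. Define
$$w_v(s)=\int_0^s\mathbb E[f_{R_u}(v)]_+\,du .$$
For $\alpha\ge\beta>0$ and an integer $1\le j\le n$, our surrogate is
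$$\Lambda=\Lambda(\alpha,\beta,j)=f(\emptyset)+\max_{|T|\le j}\Big\{\sum_{v\in T}w_v(\alpha)+\sum_{v\notin T}w_v(\beta)\Big\}.$$
Define $y_v$ as in (P1) for the arrival order. Conditioning on the arrival time of $v$ gives $w_v(s)=\mathbb E\big[[y_v]_+\mathbf 1\{v\in R_s\}\big]$. Each $w_v$ is concave with $w_v(0)=0$, so
$$\mathbb Ef(R_s)\le f(\emptyset)+\sum_vw_v(\alpha)\le\frac\alpha\beta\Lambda\qquad(s\le\alpha). \tag{2}$$
Since $R_u$ is empty with probability $\mathrm e^{-nu}$, we also have
$$w_v(s)\ge\frac{s}{1+ns}[f_\emptyset(v)]_+. \tag{3}$$

**Lemma 1.** *If $j(1-\mathrm e^{-\alpha})+(n-j)(1-\mathrm e^{-\beta})\le k$, then $\Lambda\le(1+k^{-1/2})\mathrm{OPT}$.*

*Proof.* Let $T$ attain the maximum and put $X=(R_\alpha\cap T)\cup(R_\beta\setminus T)$. By (P1) applied to $\{v\in X:y_v>0\}$,
$$\Lambda=\mathbb E\Big[f(\emptyset)+\sum_{v\in X}[y_v]_+\Big]\le\mathbb E\max\{1,|X|/k\}\cdot\mathrm{OPT}.$$
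The mean and variance of $|X|$ are at most $k$, so $\mathbb E[|X|-k]_+\le\sqrt k$. ∎

Put $\alpha^*=-\ln(1-a)$ and $\beta^*=-\ln(1-b)$. By (1) and $\rho\le k/n$, the triple $(\alpha^*,\beta^*,k)$ satisfies the condition of Lemma 1.

**Lemma 2** (cf. Graur et al., 2026). *We have $\Lambda(\alpha^*,\beta^*,k)\ge(a-b)\mathrm{OPT}+bf(V)\ge\gamma^*\mathrm{OPT}$.*

*Proof.* Let $R=V(t)$, $\phi(t)=\mathbb Ef(R)$, and $g_v(t)=\mathbb Ef_{R\setminus v}(v)$. Then $\phi'=\sum_vg_v$. Let $p=\sum_{v\in A^*}g_v$. Taking $T=A^*$, substituting $t=1-\mathrm e^{-u}$, and dropping the clipping gives
$$\Lambda\ge\phi(b)+\int_b^ap(t)\,dt. \tag{4}$$
Submodularity and (P2) give
$$\phi+(1-t)p\ge\mathbb Ef(R\cup A^*)\ge(1-t)\mathrm{OPT}+tf(V),$$
$$\phi-t(\phi'-p)\ge\mathbb Ef(R\cap A^*)\ge t\,\mathrm{OPT}.$$
With $\psi(t)=\phi(t)-tf(V)$, these read
$$p\ge\mathrm{OPT}-\frac{\psi}{1-t},\qquad p\ge\mathrm{OPT}+\psi'-\frac\psi t.$$
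We combine them with the respective weights
$$\lambda=\frac{(1-b)^2-(1-t)^2}{2t(1-t)},\qquad 1-\lambda=\frac{a^2-t^2}{2t(1-t)},$$
where the second formula uses (1). Both weights are non-negative on $[b,a]$, with $\lambda(b)=0$ and $\lambda(a)=1$. From $(t(1-t)\lambda)'=1-t$ we get $\lambda'=\frac{\lambda}{1-t}+\frac{1-\lambda}t$. The combination is therefore
$$p\ge\mathrm{OPT}+((1-\lambda)\psi)'.$$
Hence $\int_b^ap\ge(a-b)\mathrm{OPT}-\psi(b)$, and (4) gives the first inequality. The second holds because $f(V)\ge0$, and $f(V)\ge\mathrm{OPT}$ if $f$ is monotone. ∎

**Theorem 2.** *In the monotone case with $k=\Theta(n)$, there is a $(1-\epsilon)\gamma^*$-estimator that makes $O(1)$ non-adaptive queries.*

*Proof.* Let $Z$ be $f(\emptyset)$ plus the sum of the $k$ largest $y_v$. By (P1), $0\le Z\le\mathrm{OPT}$. With $X$ as in Lemma 1,
$$f(\emptyset)+\sum_{v\in X}y_v\le Z+\mathrm{OPT}\cdot[|X|-k]_+/k,$$
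so Lemma 2 gives $\mathbb EZ\ge(\gamma^*-k^{-1/2})\mathrm{OPT}$. The $y_v$ are non-negative and sum to $f(V)-f(\emptyset)$. Thus
$$Z=\min_{0\le\theta\le f(V)/k}\Big\{f(V)+k\theta-\int_0^\theta|\{v:y_v>z\}|\,dz\Big\}.$$
Each $y_v$ costs two queries. Replace the counts by their estimates from $r$ uniformly sampled elements. By the Dvoretzky–Kiefer–Wolfowitz inequality, the expected error in $Z$ is $O(nf(V)/(k\sqrt r))=O(\mathrm{OPT}/(\rho^2\sqrt r))$.

Let $\eta=\epsilon\gamma^*/4$ and $r=\Theta(\eta^{-2}\rho^{-4})$, and average over $\Theta(\eta^{-2})$ independent orders. With probability $2/3$, the average is within $\eta\,\mathrm{OPT}$ of $\mathbb EZ$. We return it divided by $1+\eta$. This suffices because $k^{-1/2}\le\eta$ for large $n$. ∎

## 3 PROOF OF UPPER BOUNDS

The proof of Theorem 2 recovers a few large gains from their known total. Without monotonicity, large gains of opposite signs can cancel. For $k=o(n)$, uniform sampling is also too expensive. We therefore search for the large gains.

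Give each element an independent uniform *position* $x_v\in[0,1)$, and suppose that each dyadic interval has a *score*. A *descent* from an interval repeatedly moves to the half with the larger score. It stops when at most one position remains and returns that element, if there is one. We abort if two positions are within $n^{-10}$, which has negligible probability. A descent then evaluates $O(\log n)$ scores.

### 3.1 $\tilde O(1+\gamma n/k)$ Queries below the Threshold

The first lemma shows that $w_v$ is never dominated by rare events. It is proved in Appendix A.

**Lemma 3.** *Let $h:2^V\to\mathbb R_{\ge0}$ be non-increasing. For all $u,u',z\ge0$,*
$$\Pr[h(R_{u+u'})>z]\le\Pr[h(R_u)>z]\,\Pr[h(R_{u'})>z].$$
*Moreover, $I=\int_0^sh(R_u)\,du$ satisfies $\mathbb EI^r\le r!\,(\mathbb EI)^r$ for all integers $r\ge1$.*

**Algorithm 1** (estimating $\Lambda(\alpha,\beta,j)$ with accuracy parameter $\eta\le0.01$)

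1. Draw $\lceil12\eta^{-2}\ln n\rceil$ independent copies of the process $(R_s)$.
2. Let $i_0=\lceil\eta^{-1}\ln((1+n\alpha)/\eta)\rceil$. For $s\in\{\alpha,\beta\}$, put $s_i=(1-\eta)^is$. Let $\hat w_s(G)$ be the average over the copies of $\sum_{i=0}^{i_0}\eta s_i[f_{R_{s_i}}(G)]_+$, evaluated on demand. Write
$$c(G)=\hat w_\alpha(G)+\hat w_\beta(G),\qquad u_v=\hat w_\beta(v),\qquad z_v=[\hat w_\alpha(v)-u_v]_+ .$$
3. Draw positions. The score of an interval $J$ is $c(\{v:x_v\in J\})$.
4. Let $N=\Theta(\eta^{-6}(1+\alpha)\alpha/\beta)$ with a large constant. For $0\le i\le\lceil\log_2(nN)\rceil$, descend from each of the leftmost $\min\{N,2^i\}$ dyadic intervals of length $2^{-i}$. Let $C$ be the set of returned elements.
5. For each $\tau\in\{2^i:i\in\mathbb Z\}$, let $p_v=\min\{1,c(v)/\tau\}$. Set $m_v=1/p_v$ if $v\in C$ and $x_v<p_v$, and $m_v=0$ otherwise. Let
$$\Psi_\tau=f(\emptyset)+\sum_vm_vu_v+\max\Big\{\sum_v\xi_vz_v:0\le\xi_v\le m_v,\ \sum_v\xi_v\le j\Big\}.$$
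6. Return $\sup_\tau(\Psi_\tau-\tau/\eta^3)$.

**Lemma 4.** *If $\beta\le\alpha\le\ln(2n)$, Algorithm 1 returns $(1\pm9\eta)\Lambda$ with probability at least $0.9$. It makes $O((1+\alpha)(\alpha/\beta)\log^4n)$ queries.*

*Proof.* A score costs $O(\log^2n)$ queries, and there are $O(N\log n)$ descents. Step 5 needs the values $\hat w_s(v)$ only for $v\in C$. This proves the query bound.

*Singletons are accurate.* Fix $v$, $s$, and one copy. Let $I=\int_0^s[f_{R_u}(v)]_+du$, and let $\hat I$ be the sum in Step 2. The integrand is non-increasing, so
$$\hat I\le I\le\frac{\hat I}{1-\eta}+s_{i_0}[f_\emptyset(v)]_+ .$$
By (3), the last term is at most $\eta w_v(s)$. By Lemma 3 and Bernstein's inequality, the average of $I$ over the copies is $(1\pm\eta)w_v(s)$ except with probability $2n^{-2}$. So with probability $1-4/n$, all values $\hat w_s(v)$ are $(1\pm3\eta)w_v(s)$, and
$$\hat\Lambda:=f(\emptyset)+\sum_vu_v+\max_{|T|\le j}\sum_{v\in T}z_v=(1\pm3\eta)\Lambda .$$

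*Descents find large values.* Fix $R$ and $v$. Let $G=V(q)\setminus v$, $Y=f_{R\cup v}(G)$, and $M=\sum_u[f_R(u)]_+$. Submodularity gives $\mathbb E[f_R(G)]_+\le qM$ and $\mathbb E[Y]_+\le qM$. By (P2), $\mathbb EY\ge-qf(R\cup v)\ge-q(f(R)+M)$. Thus
$$\mathbb E|Y|=2\mathbb E[Y]_+-\mathbb EY\le q(3M+f(R)).$$
Let $D$ be the sum of $3M+f(R)$ over the sets $R$ that define $c$, with the same weights as in $c$. Then
$$\mathbb E\,c(G)\le qD,\qquad\mathbb E|c(G\cup v)-c(v)|\le qD. \tag{5}$$
By (2), $\mathbb ED\le(6+2\alpha)(\alpha/\beta)\Lambda$. We now fix the copies so that the singletons are accurate and $D\le100\,\mathbb ED$. This excludes probability at most $0.02$.

Condition on $x_v$, and descend from a dyadic interval of length $q$ that contains $x_v$. By (5) and Markov's inequality, a step between halves of length $q'$ loses $v$ with probability at most $2q'D/c(v)$. So the descent misses $v$ with probability at most $2qD/c(v)$. If $p_v\ge1/n$ and $x_v<p_v$, Step 4 includes such a descent with $q\le2p_v/N$. In that case,
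$$\Pr[v\notin C\mid x_v]\le\frac{4D}{N\tau}. \tag{6}$$

*The output is not too large.* Ignore elements with $c(v)=0$. Put $\bar m_v=\mathbf 1\{x_v<p_v\}/p_v\ge m_v$. These variables are independent, with mean 1 and variance at most $\tau/c(v)$.

Let $\theta$ be the $j$-th largest $z_v$, and let $d_v=u_v+[z_v-\theta]_+\le c(v)$. Then
$$\Psi_\tau\le f(\emptyset)+j\theta+\sum_v\bar m_vd_v .$$
The right side has mean $\hat\Lambda$ and variance at most $\tau\hat\Lambda$. With $\omega=\tau/(\eta^4\hat\Lambda)$, Chebyshev's inequality gives
$$\Pr\big[\Psi_\tau-\tau/\eta^3>(1+\eta)\hat\Lambda\big]\le\frac{\eta^2\omega}{(1+\omega)^2}.$$
The sum over all $\tau$ is at most $4\eta^2$.

*The output is not too small.* Take $\tau\in(\eta^4\hat\Lambda/2,\eta^4\hat\Lambda]$. From a set attaining $\hat\Lambda$, delete the elements with $z_v<\eta\hat\Lambda/j$, and call the result $T$. Let $e_v=u_v+z_v\mathbf 1\{v\in T\}$ if $c(v)\ge\eta\hat\Lambda/n$, and $e_v=0$ otherwise. Then $f(\emptyset)+\sum_ve_v\ge(1-2\eta)\hat\Lambda$, and $p_v\ge1/n$ whenever $e_v>0$. Each of the following fails with probability at most $\eta$:

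- $\sum_v\bar m_ve_v\ge\sum_ve_v-\eta\hat\Lambda$, since the variance is at most $\tau\hat\Lambda\le\eta^4\hat\Lambda^2$.
- $\sum_{v\in T}\bar m_v\le(1+\eta)j$, since the variance is at most $j^2\tau/(\eta\hat\Lambda)\le\eta^3j^2$.
- $\sum_v(\bar m_v-m_v)e_v\le\eta\hat\Lambda$, since the mean is at most $\eta^2\hat\Lambda$ by (6) and the choice of $N$.

If all three hold, then $\xi_v=m_v\mathbf 1\{v\in T\}/(1+\eta)$ is feasible in Step 5. Hence $\Psi_\tau\ge(1-4\eta)\hat\Lambda/(1+\eta)$, and the output is at least $(1-6\eta)\hat\Lambda$. ∎

**Theorem 3.** *Let $\gamma\le(1-\epsilon)\gamma^*$. If $k\ge4/\epsilon^2$ or $\gamma\le\gamma^*/4$, there is a $\gamma$-estimator with $\tilde O(1+\gamma n/k)$ queries. In the non-monotone case with $k=\Theta(n)$, it makes $O(\log^4n)$ queries.*

*Proof.* Let $\omega=\min\{1,4\gamma/\gamma^*\}$ and $\alpha=\max\{\beta^*,\omega\alpha^*\}$. By Lemmas 1 and 2 and the concavity of $w_v$,
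$$\omega\gamma^*\mathrm{OPT}\le\Lambda(\alpha,\beta^*,k)\le(1+k^{-1/2})\mathrm{OPT}.$$
Estimate this value within $1\pm\epsilon/4$ by Lemma 4, and divide by $(1+\epsilon/4)(1+k^{-1/2})$. Under either hypothesis, the resulting ratio is at least $\gamma$.

For the cost, note that $\beta^*\ge\rho/2$, $a\le2\gamma^*$, and $1-a\ge1/(2n)$. Hence $\alpha^*\le\ln(2n)$, $\alpha^*=\tilde O(\gamma^*)$, and $\alpha/\beta^*=\tilde O(1+\gamma/\rho)$. In the non-monotone case, $\alpha^*=O(1)$. ∎

### 3.2 $\tilde O(\gamma n/k+\gamma^3n)$ Queries above the Threshold

If a suitable surrogate is large, it is already a good estimate. If it is small, then $f$ fluctuates little around a random set, and elements with large gains are cheap to find.

**Theorem 4.** *If $\frac14\sqrt{k/n}\le\gamma\le1/64$, there is a $\gamma$-estimator with $\tilde O(\gamma n/k+\gamma^3n)$ queries, even for non-monotone $f$.*

Here $\rho=k/n$. Put $g=4\gamma\in[\sqrt\rho,1/16]$ and $L=\lceil2\log_2n\rceil$, and let
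$$\alpha=\frac\rho{32g},\qquad\beta=\frac\rho2,\qquad j=\lfloor16gn\rfloor,\qquad s=\frac\alpha L,\qquad t=1-\mathrm e^{-s}.$$
By (3) and Lemma 1, $\mathrm{OPT}/(3n)\le\Lambda\le2\,\mathrm{OPT}$.

**Algorithm 2**

1. Use Lemma 4 to obtain a number $E$ with $\Lambda/4\le E\le\mathrm{OPT}$.
2. For each $\Gamma=E,2E,4E,\dots$ up to $12nE$, start from $S_1=S_2=\emptyset$. Repeat the following trial $\tilde O(g/\rho+g^3n)$ times, stopping if either set reaches size $k$.
   - Choose $i\in\{1,2\}$ and $\ell\in\{1,1/2,\dots,2^{-L}\}$ uniformly. Draw new positions and two independent copies $R,R'$ of $R_s$.
   - Let $X(x)=\{v\in R':x_v<x\}\cup\{v\in R:x_v\ge x\}$. The score of $[x,x')$ is $|f(S_i\cup X(x'))-f(S_i\cup X(x))|$. Descend from $[0,\ell)$.
   - If the descent returns $v\notin S_1\cup S_2$ with $\max\{f_{S_1}(v),f_{S_2}(v)\}\ge\Gamma/(8k)$, add $v$ to a set that attains this maximum.
3. Return the largest of $E$ and all the values $f(S_1),f(S_2)$.

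*Proof of Theorem 4.* Step 1 costs $\tilde O(1/g)\le\tilde O(g/\rho)$ queries, and a trial costs $O(\log n)$. Suppose that Step 1 succeeds, so the output is at most OPT. Scale $f$ so that $\mathrm{OPT}=1$. If $\Lambda\ge g$, then $E\ge\gamma$ and we are done.

Assume $\Lambda<g$, and consider a run with $\Gamma\in[1/2,1]$. It suffices to show that $\Phi=f(S_1)+f(S_2)$ reaches $g$. Fix a state with $\Phi<g$. Both sets have fewer than $k$ elements, since each insertion gains at least $1/(16k)$.

*Some elements have large gains.* The two sets are disjoint, so $f(S_1\cup A^*)+f(S_2\cup A^*)\ge1$. Say $f(S_1\cup A^*)\ge1/2$. We have three bounds:

- $\mathbb Ef(S_1\cup A^*\cup R_\alpha)\ge(1-\alpha)/2$, by (P2).
- $\mathbb Ef(S_1\cup R_\alpha)\le f(S_1)+1/16$, by (P3) and (2).
- $\sum_{v\in S_2}[f_{S_1}(v)]_+\le f(S_2)$, by the insertion rule.

For $A'=A^*\setminus(S_1\cup S_2)$, submodularity now gives
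$$\sum_{o\in A'}\mathbb E[f_{S_1\cup R_\alpha}(o)]_+\ge\frac{1-\alpha}2-g-\frac1{16}\ge\frac13 .$$
Let $h_o$ be a median of $[f_{S_1\cup R_s}(o)]_+$. By Lemma 3, $[f_{S_1\cup R_\alpha}(o)]_+$ exceeds $h_o$ with probability at most $2^{-L}$. All marginal gains are at most 1, so $\sum_{o\in A'}h_o\ge1/4$. Group the $h_o$ dyadically. We obtain $h\in[1/(8k),1]$ and a set $H\subseteq A'$ of $\Omega(1/(h\log n))$ elements with $h_o\ge h$. A trial that returns an element of $H$ increases $\Phi$ by at least $h$.

*The other elements create little noise.* The $j$ largest values $w_v(\alpha)$ sum to at most $g$. The others are at most $g/j\le1/(8n)$ each, and they sum to at most $1/16$ by (2). Also,
$$s[f_{R_s}(v)]_+\le\int_0^\alpha[f_{R_u}(v)]_+\,du .$$
Use the first moment of this integral for the $j$ largest values, and Lemma 3 with $r=2$ for the others. This gives
$$\sum_v\mathbb E\min\{[f_{R_s}(v)]_+,h\}^2\le\frac{hg}s+\frac1{64ns^2}=\tilde O(hg^2/\rho). \tag{7}$$

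Take $i=1$ and $o\in H$, and condition on $x_o$ and on $o\in R'\setminus R$. As $x$ passes $x_v$, the value $f(S_1\cup X(x))$ jumps by
$$(\mathbf 1_{R'}(v)-\mathbf 1_R(v))\,\partial_v,\qquad\text{where }\partial_v=f_{S_1\cup(X(x_v)\setminus v)}(v).$$
Let $J$ be an interval of length $q$ strictly on one side of $x_o$. Put $S=S_1$ if $J$ is on the left, and $S=S_1\cup o$ if it is on the right. Given any positions with $x_v\in J$, the variable $\partial_v$ has the law of $f_{S\cup(R_s\setminus\{o,v\})}(v)$. It is independent of $\mathbf 1_R(v)$ and $\mathbf 1_{R'}(v)$.

Let $\psi_v$ be $\partial_v$ clipped to $[-h,h]$, and let $\sigma_v^2$ be its second moment under this law. We claim that
$$\sum_{v\ne o}\sigma_v^2\le Khg^2/\rho\qquad\text{for some }K=\tilde O(1).$$
The positive parts contribute at most twice (7), because $R_s$ avoids $o$ and $v$ with probability at least $1/2$. By (P3) and (2), the negative parts contribute at most $2h\,\mathbb Ef(S\cup(R_s\setminus o))=O(h)$. Since $g^2\ge\rho$, the claim follows.

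The sum of the clipped jumps in $J$ equals
$$\sum_{x_v\in J}(\mathbf 1_{R'}(v)-t)\psi_v-\sum_{x_v\in J}(\mathbf 1_R(v)-t)\psi_v .$$
Given the positions, $\psi_v$ depends only on $R'$ to the left of $v$ and on $R$ to its right. So the terms of the first sum are martingale differences from left to right, and those of the second are martingale differences from right to left. The whole expression therefore has second moment at most $4tq\sum_v\sigma_v^2$. Clipping changes some jump in $J$ with probability at most $2tq\sum_v\sigma_v^2/h^2$. By Chebyshev's inequality,
$$\Pr\big[\,|\text{sum of the jumps in }J|\ge h/3\,\big]\le\frac{38Ktg^2}{\rho h}\,q. \tag{8}$$

*Each trial makes progress.* Let $\ell$ be the largest power of two that is at most $\min\{1,\rho h/(456Ktg^2)\}$. It is at least $2^{-L}$ for large $n$. Suppose that $x_o<\ell$. The jump at $o$ is at least $h$ with probability at least $1/2$.

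Each step on the path to $o$ involves three intervals: the two parts into which $x_o$ cuts its own half, and the other half. By (8) and a geometric sum, all these intervals have jump sums smaller than $h/3$ in absolute value, except with probability $1/4$. When both events hold, the descent returns $o$.

Removing the conditioning, the descent returns $o$ with probability at least $\ell t(1-t)/4$. These events are disjoint for different $o\in H$. Including the choice of $i$ and $\ell$, a trial returns an element of $H$ with probability $\tilde\Omega(\min\{\rho/(gh),\rho/g^2\})$. Since $1/(8k)\le h\le1$, the increase $\Delta\Phi$ in one trial satisfies
$$\mathbb E\min\{\Delta\Phi,g\}=\tilde\Omega\big(\min\{\rho,1/(g^2n)\}\big).$$
These truncated increases sum to at most $2g$ by the time $\Phi$ reaches $g$. The expected number of trials is thus $\tilde O(g/\rho+g^3n)$, and Markov's inequality completes the proof. ∎

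*Upper bounds of Theorem 1.* Theorem 3 gives item 1 unless $k<4/\epsilon^2$ and $\gamma>\gamma^*/4$. In that case, Theorem 4 with the ratio $2\sqrt{k/n}\ge\gamma^*$ costs $\tilde O(\sqrt n)=\tilde O(\gamma n/k)$ queries.

Theorem 4 gives item 2 for $\gamma\le1/64$. For larger $\gamma$, we have $\gamma^3n=\Omega(n)$. We then run the $O(n)$-query algorithm of Mirzasoleiman et al. (2015) or Buchbinder et al. (2017), whose expected ratios are $1-1/\mathrm e-\epsilon/2$ and $1/\mathrm e-\epsilon/2$, and take the best of $O(1/\epsilon)$ runs. Theorems 2 and 3 give item 3.

## 4 PROOF OF LOWER BOUNDS

Each proof draws a pair $(f^0,f^1)$. With probability at least $0.9$, both functions are valid objectives and $\mathrm{OPT}(f^0)<\gamma\,\mathrm{OPT}(f^1)$. Call a set *revealing* if the two functions differ on it.

Run a $\gamma$-estimator on both functions with the same coins. The runs agree until a revealing set is queried, and for a valid pair their outputs must differ with probability at least $1/3$. So $q$ queries do not suffice if every deterministic $q$-query algorithm queries a revealing set of a valid pair with probability less than $1/4$.

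We first recall the $\Omega(\gamma n/k)$ bound (Kuhnle, 2021; Li et al., 2022). Let $m=\lfloor k/\gamma\rfloor+1$, choose $v$ uniformly, and put
$$f^0(S)=\min\{m,|S|\},\qquad f^1(S)=\min\{m,|S|+m\mathbf 1\{v\in S\}\}.$$
Each query of the run on $f^0$ is revealing with probability at most $m/n$, which proves the bound.

The remaining proofs give the algorithm subset sums $W(S)=\sum_{v\in S}W_v$ of a hidden vector $W$. We may assume that it makes exactly $q\le n$ linearly independent queries, by skipping redundant ones and padding. After Gram–Schmidt orthogonalization, it observes $\langle B_1,W\rangle,\dots,\langle B_q,W\rangle$. Here the $B_i$ are orthonormal, and each is determined by the earlier observations.

### 4.1 Tightness of the Threshold

**Theorem 5.** *In either case, a $(1+\epsilon)\gamma^*$-estimator needs $\Omega(\rho^{3/2}n/\log(2/\rho))$ queries.*

Let $\iota=0$ in the monotone case and $\iota=1$ in the non-monotone case. Put $\mu=(1-\rho+\iota\rho)/\kappa$, and define
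$$h_\delta(x,y)=\min\{\mu y,1\}+\int_0^x\big[1-\mu\max\{y,s-\delta\}\big]_+\,ds .$$
On $[0,1]^2$, its partial derivatives are (almost everywhere)
$$[1-\mu\max\{y,x-\delta\}]_+\qquad\text{and}\qquad\mu(1-\min\{x,y+\delta\})\,\mathbf 1\{\mu y<1\}. \tag{9}$$
Both are non-negative and non-increasing in each variable. Also $h_1(x,y)\ge x$, and $h_\delta=h_1$ unless $x-y>\delta$ and $\mu y<1$.

The following two lemmas are proved in Appendices B and C.

**Lemma 5.** *There is $\nu\ge0$ such that, for all $\delta\ge0$ and $x,y\in[0,1]$,*
$$h_\delta(x,y)-\iota y\le\gamma^*+\delta+\nu\,(\rho x+(1-\rho)y-\rho).$$
*If $\iota=1$ and $\rho=1/2$, then $\nu=0$.*

**Lemma 6.** *Let $W_v\in[0,1]$ be independent, with densities at most $K$. Suppose that $\Pr[W(S)-\rho|S|>\Delta-q]\le p$ for every fixed $S$ with $|S|\le m$. Let a deterministic algorithm make $q$ adaptive subset-sum queries and output a set $S$ with $|S|\le m$. Then*
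$$\Pr[W(S)-\rho|S|>\Delta]\le p\,(7Kn/q)^q .$$

*Proof of Theorem 5.* We may assume $(1+\epsilon)\gamma^*\le1$, which gives $1-\rho\ge\epsilon/2$. Let $q=\lfloor c\rho^{3/2}n/\ln(2/\rho)\rfloor$ for a small $c=c(\epsilon)$. Every estimator needs a query, so we may assume $q\ge1$. Then $\rho^{3/2}n$ is as large a constant as we wish.

Put $\eta=\epsilon/20$, $\delta=\epsilon\gamma^*/4$, and $n'=(1+\eta)n$. Independently for each $v$, draw $\theta_v\sim\mathrm{Bernoulli}(\rho)$ and a uniform $U_v\in[\rho^2,2\rho-\rho^2]$. Set $W_v=(1-\eta)\theta_v+\eta U_v$. Then $W_v\in[0,1]$ has mean $\rho$, variance at most $\rho$, and density at most $K=1/(\eta\kappa^2)$. Define
$$x(S)=\frac{W(S)}{\rho n'},\qquad y(S)=\frac{|S|-W(S)}{(1-\rho)n'},$$
$$f^0=h_\delta(x,y)-\iota y,\qquad f^1=h_1(x,y)-\iota y .$$

By Chebyshev's inequality, with probability $0.9$ we have $x(V),y(V)\le1$ and $\sum_v\theta_v\ge(1-\eta)\rho n$. Assume this. Since $x$ and $y$ are non-negative and additive, (9) shows that both functions are submodular, and monotone if $\iota=0$. They are also non-negative, because $\mu\ge1$ and hence $\min\{\mu y,1\}\ge y$ when $\iota=1$.

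We have $\rho x(S)+(1-\rho)y(S)=|S|/n'$. Either $k=\rho n$ or $\nu=0$, so Lemma 5 gives $\mathrm{OPT}(f^0)\le(1+\epsilon/4)\gamma^*$. On the other hand, take $\min\{k,\sum_v\theta_v\}$ elements with $\theta_v=1$. This set has $x\ge1-3\eta$ and $\iota y\le2\eta$, so $\mathrm{OPT}(f^1)\ge1-\epsilon/4$. Thus $\mathrm{OPT}(f^0)<(1+\epsilon)\gamma^*\mathrm{OPT}(f^1)$.

A revealing set has $x-y>\delta$ and $y<1/\mu$. It therefore satisfies
$$W(S)-\rho|S|>\Delta:=\delta\rho(1-\rho)n,\qquad|S|\le m:=2(\rho+\kappa)n. \tag{10}$$
Here $\Delta=\Theta(\rho^{3/2}n)$ and $\rho m=O(\rho^{3/2}n)$. Since $q\le\Delta/2$, Bernstein's inequality gives the hypothesis of Lemma 6 with $p=\exp(-\Omega(\rho^{3/2}n))$.

Using subset sums, we can simulate the run on $f^1$ and output its first query that satisfies (10), or $\emptyset$ if there is none. By Lemma 6, such a query exists with probability at most $p(7Kn/q)^q$. We have $\ln(7Kn/q)=O(\ln(2/\rho))+\ln(1/c)$, so this probability is below $1/4$ for small $c$. ∎

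### 4.2 $\tilde\Omega(\gamma^3n)$ Queries for Larger Ratios

**Theorem 6.** *There is a constant $C$ such that, for $\gamma\ge C\sqrt{k/n}$, a $\gamma$-estimator needs $\Omega(\gamma^3n/\log^2n)$ queries, even for monotone $f$.*

*Proof.* If $\gamma k\le C\ln n$, the $\Omega(\gamma n/k)$ bound suffices. Assume otherwise. Let $\rho=k/n\le1/2$, $g=\gamma/10$, and $\sigma^2=g^2/(9\ln n)$. Draw independent $\theta_v\sim\mathrm{Bernoulli}(\rho)$ and $\xi_v\sim\mathcal N(2g,\sigma^2)$, and put $W=\theta+\xi$. Define
$$f^1(S)=\min\{k,W(S)\},\qquad f^0(S)=\min\big\{k,\ \min\{\theta(S),gk\}+\xi(S)\big\}.$$
With probability $0.9$, all $\xi_v$ lie in $[g,3g]$ and $\theta(V)\ge k/2$. Then both functions are monotone submodular, $\mathrm{OPT}(f^1)\ge k/2$, and $\mathrm{OPT}(f^0)\le4gk<\gamma k/2$. A revealing set has $|S|<k/g$ and $\theta(S)>gk$.

Simulate a $q$-query run on $f^1$ with subset sums of $W$. Let $\mathcal S$ consist of $\emptyset$ and the queried sets of size less than $k/g$. For the analysis, draw $S^*\in\mathcal S$ with probability proportional to $\mathrm e^{\theta(S)}$. This choice has entropy at most $\ln(q+1)$, so
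$$\mathbb E\max_{S\in\mathcal S}\theta(S)\le\mathbb E\,\theta(S^*)+\ln(q+1). \tag{11}$$

Call $v$ *inspected* if $\sum_iB_{iv}^2>\zeta:=\sigma^2/(8\ln n)$. At most $q/\zeta$ elements are inspected. Let $\mathcal E_v$ be the event that $v$ is inspected or belongs to $S^*$.

Fix all coordinates of $\theta$ except $\theta_v$, and let $P_0$ and $P_1$ be the laws under $\theta_v=0$ and $\theta_v=1$. Stop the run just before the observation that would make $v$ inspected. By rotation invariance, the centered noise terms $Z_i$ in the observations are independent $\mathcal N(0,\sigma^2)$ variables. Under $P_1$, the log-likelihood ratio of the stopped run is
$$\sum_i\Big(\frac{B_{iv}Z_i}{\sigma^2}+\frac{B_{iv}^2}{2\sigma^2}\Big).$$
The second terms sum to at most $1/2$. The first terms form a martingale with conditionally Gaussian increments and total conditional variance at most $1/(8\ln n)$. Hence the likelihood ratio exceeds $\mathrm e$ with $P_1$-probability at most $1/n$.

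If $v$ is not inspected, the stopped run is the whole run. Given this run, changing $\theta_v$ from 0 to 1 multiplies each probability in the choice of $S^*$ by at most $\mathrm e$. Therefore $P_1(\mathcal E_v)\le\mathrm e^2P_0(\mathcal E_v)+1/n$. Summing over $v$,
$$\mathbb E\,\theta(S^*)\le\frac{\mathrm e^2\rho}{1-\rho}\sum_v\Pr[\mathcal E_v]+1\le15\rho\Big(\frac kg+\frac q\zeta\Big)+1 .$$
If $C$ is large and $q\le g^3n/(C\ln^2n)$, the right side of (11) is at most $gk/10$. By Markov's inequality, a revealing set is then queried with probability at most $1/10$. ∎

*Lower bounds of Theorem 1.* The $\Omega(1+\gamma n/k)$ bound always holds. Theorem 5 gives $\tilde\Omega(\gamma^3n)$ for $(1+\epsilon)\gamma^*\le\gamma\le C\sqrt{k/n}$, and Theorem 6 gives it for larger $\gamma$. If $k=\Theta(n)$, Theorem 5 gives $\Omega(n)$. This completes the proof of Theorem 1.

## 5 CONCLUSION AND DISCUSSION

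We determined, up to polylogarithmic factors, the oracle complexity of estimating the optimum of cardinality-constrained submodular maximization. It changes from $\tilde\Theta(1+\gamma n/k)$ to $\tilde\Theta(\gamma n/k+\gamma^3n)$ at an explicit threshold. The algorithm and the hard instances meet at the point where the circle $a^2+(1-b)^2=1$ crosses the budget line $\rho a+(1-\rho)b=\rho$.

We did not optimize the logarithmic factors or the dependence on $\epsilon$. Our upper bound above the threshold extends only to ratios that near-linear algorithms attain. Our estimators also query sets larger than $k$. It would be interesting to find the corresponding thresholds for feasible queries and for matroid constraints.

# Appendix

## A PROOF OF LEMMA 3

The set $R_{u+u'}$ has the law of the union of independent copies of $R_u$ and $R_{u'}$. If $h$ exceeds $z$ on the union, it exceeds $z$ on both copies. This proves the first claim.

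Let $\tau_z=\int_0^s\mathbf 1\{h(R_u)>z\}\,du$, so that $I=\int_0^\infty\tau_z\,dz$. The tail of $\tau_z$ is
$$G(u)=\Pr[\tau_z>u]=\mathbf 1\{u<s\}\Pr[h(R_u)>z],$$
and it satisfies $G(u+u')\le G(u)G(u')$. Hence
$$\frac{\mathbb E\tau_z^r}{r!}=\int_{\mathbb R_{\ge0}^r}G(u_1+\dots+u_r)\,du\le(\mathbb E\tau_z)^r .$$
Minkowski's integral inequality gives $\|I\|_r\le\int_0^\infty\|\tau_z\|_r\,dz\le(r!)^{1/r}\,\mathbb EI$. ∎

## B PROOF OF LEMMA 5

We first check that $\mu a\le1$. For $\iota=0$, this is $(1-\rho)(\rho+\kappa)\le\kappa+\kappa^2$, which holds since $\rho(1-\rho)=\kappa^2/2$. For $\iota=1$, it is $\rho\le\kappa^2$, which holds for $\rho\le1/2$, with equality at $\rho=1/2$. Put $\nu=(1-\mu a)/\rho$ and
$$P(x,y)=(1-\mu a)x+\mu(1-b)y+\mu b .$$
By (1), $a^2+b^2=2b$, so $P(a,b)=a$. The last identity in (1) and the choice of $\mu$ show that the gradient of $P-\iota y$ is $\nu(\rho,1-\rho)$. Since $\gamma^*=a-\iota b$, we get
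$$P(x,y)-\iota y=\gamma^*+\nu\,(\rho x+(1-\rho)y-\rho).$$
Shifting the integration variable gives $h_\delta\le h_0+\delta$. It remains to prove $h_0\le P$.

Suppose that $x\ge y$. Integrating (9) from $(0,0)$ to $(x,0)$ and then to $(x,y)$ gives
$$h_0(x,y)\le\int_0^x[1-\mu s]_+\,ds+\mu\Big(y-\frac{y^2}2\Big).$$
Both terms are concave. Their tangents at $x=a$ and $y=b$ sum to
$$(1-\mu a)x+\mu(1-b)y+\mu\,\frac{a^2+b^2}2=P(x,y).$$

Suppose that $x\le y$. Then $h_0(x,y)\le x+\mu y-\mu xy$, so
$$P-h_0\ge\mu\big(xy-ax+b(1-y)\big).$$
The expression in parentheses is affine in $x$. It equals $b(1-y)\ge0$ at $x=0$, and $\frac12((y-a)^2+(y-b)^2)\ge0$ at $x=y$. ∎

## C PROOF OF LEMMA 6

Feeding the algorithm a vector $z\in\mathbb R^q$ of orthonormalized observations determines its queries and its output. Call this record a *run*. There are finitely many runs $\omega$, and the sets $E_\omega$ of vectors that lead to them partition $\mathbb R^q$.

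Fix a run $\omega$ with output $S$, and let $B$ be its $q\times n$ matrix with orthonormal rows. The algorithm follows $\omega$ exactly when $BW\in E_\omega$. Moreover, $BW$ always lies in the ball $\mathcal B$ of radius $\sqrt n$.

By the Cauchy–Binet formula, some set $J$ of $q$ columns has $|\det B_J|\ge\binom nq^{-1/2}$. Conditioned on the coordinates of $W$ outside $J$, the vector $BW$ therefore has density at most $K^q\binom nq^{1/2}$.

If $W(S)-\rho|S|>\Delta$, then $W(S\setminus J)-\rho|S\setminus J|>\Delta-q$. The latter event depends only on the coordinates outside $J$ and has probability at most $p$. So the probability that the algorithm follows $\omega$ and succeeds is at most
$$p\,K^q\binom nq^{1/2}\operatorname{vol}(E_\omega\cap\mathcal B).$$
Sum over $\omega$, and use $\binom nq\le(\mathrm en/q)^q$ and $\operatorname{vol}(\mathcal B)\le(2\pi\mathrm en/q)^{q/2}$. The total is at most $p\,(\mathrm e\sqrt{2\pi}\,Kn/q)^q\le p\,(7Kn/q)^q$. ∎
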